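# Multi-Channel Selection without Communication or Collisions: The Optimal Error Exponent

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how accurately $n$ sniffers can each identify the best $M$ of $K$ channels in $T$ time slots. Xue, Zhou, Jiang, Mao and Huang stated an error exponent of about $1/(H_2\log_4K)$ for one sniffer and $M\le K/2$, where $H_2$ measures the hardness of the channels. We determine the optimal exponent, including its leading constant, for any number of sniffers that never communicate and never collide. As $K\to\infty$, it is $(2+o(1))/(H_2\max\{n,\ln K\})$, uniformly in $M$ and $n$. Up to $\ln K$ sniffers can therefore share the spectrum while each keeps, to first order, the best guarantee available to a lone sniffer. Allowing communication multiplies the exponent by $(1+o(1))n$. Our error bounds hold for every budget, and our algorithms need no knowledge of the channels.**

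## I. INTRODUCTION

A sniffer observes one wireless channel at a time, so it must ration its time when searching for the best channels. When several active sniffers work in the same area, they also compete. The channels that are hardest to classify are the same for all of them, and two sniffers probing one channel collide.

Xue *et al.* [1] modeled this task as a fixed-budget exploration bandit. Their main theorem states that a single sniffer running Sequential Multiple Elimination (SME) errs with probability at most

$$\tfrac13M(4K-4M-l)\exp\Big(-\frac{T}{lH_2}\Big),\qquad l=\log_4(3(K-M)+1). \tag{1}$$

Their only algorithm with neither communication nor collisions, FDSME-VC, gives each channel a fixed $1/K$ share of the time. It therefore cannot concentrate on the hard channels.

We show that this sacrifice is unnecessary. For every $\varepsilon>0$ there is a constant $c$, depending only on $\varepsilon$, and a collision-free algorithm without communication under which each sniffer errs with probability at most

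$$K^{c}\exp\Big(-(1-\varepsilon)\,T\min\Big\{\frac{I}{n},\ \frac{2}{H_2(\ln(K/n)+c)}\Big\}\Big). \tag{2}$$

Here $I$ is the exponent for comparing the hardest pair of channels. The first term is the cost of contention, and the second is the cost of not knowing which channels are hard. Both are optimal, and the two costs do not add.

Our contributions are the following.

- We prove (2) for all $n$, $M$ and $T$ (Theorem 3). For large $K$ and $M\le K/2$, it improves the exponent in (1) by a factor approaching $1/\ln2$, even with $\ln K$ sniffers in place of one.
- We show that a logarithmic number of message exchanges multiplies this exponent by $n$ (Theorem 2).
- We prove matching lower bounds for both models (Theorem 5 and Corollary 1).
- The constant $c$ is very large, so the sharp leading constant is an asymptotic result. We also give a simpler algorithm whose exponent has small explicit constants for all $K$ and $n$ (Theorem 4).

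Section II reviews earlier work and Section III defines the problem. Sections IV and V present the algorithms and their analysis. Section VI proves the lower bounds, and Section VII concludes.

## II. RELATED WORKS

Audibert *et al.* [2] introduced $H_2$ and the sampling schedule that we use, and Karnin *et al.* [3] removed a constant fraction of the arms per round. For general $M$, Bubeck *et al.* [4] proposed Successive Accepts and Rejects (SAR). They proved the exponent $1/(8H_2\overline{\log}K)$, where $\overline{\log}K=\frac12+\sum_{k=2}^K\frac1k$. Carpentier and Locatelli [5] showed that a logarithmic factor is unavoidable. Our second lower bound adapts their construction, which raises one arm at a time.

Sharper constants are known for one player and $M=1$. Wang *et al.* [6] used the fact that a wrongly rejected arm must fall below many competitors at once, an idea that also underlies Section IV. Komiyama *et al.* [7] formulated the normalized minimax exponent and used earlier batches to allocate later ones. Khair and Komiyama [8] recently found the leading constant for Gaussian arms under the measure $H_1=\sum_{j\ge2}\Delta_j^{-2}$. For bounded rewards, their exponent is $(2-o(1))/(H_1\ln K)$. Their $H_1$ ranges from $H_2/2$ to order $H_2\ln K$, so at $n=M=1$ neither guarantee dominates the other on every instance.

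Hillel *et al.* [9] and Karpov *et al.* [10] studied players who communicate and may pull the same arm simultaneously. The latter also repeat a base algorithm and verify its candidate answers, as we do. Jun *et al.* [11] studied batches of pulls with limits on repetition, which includes our model with communication. Learning with neither communication nor collisions has been studied for regret [12], [13]. To our knowledge, the optimal identification exponent under collision constraints has not been determined before.

## III. PROBLEM FORMULATION

### A. System Model

There are $K\ge2$ channels and $n\le K$ sniffers, and $1\le M<K$. In each slot, channel $j$ produces a reward $X_j\in[0,1]$ from an unknown fixed distribution with mean $\mu_j$. Rewards are independent across channels and slots. As in [1], the sniffers have distinct indices and synchronized clocks. In each slot, a sniffer samples one channel or rests.

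We require algorithms to be *collision-free*: almost surely, no two sniffers sample the same channel in the same slot. In the *fully distributed* model, a sniffer sees only its own samples. In the *partly distributed* model, sniffers may also exchange their samples between slots. Shared randomness is permitted, although our algorithms do not use it.

After $T$ slots each sniffer outputs $M$ channels. Let $e_i$ be the probability that the output of sniffer $i$ is not the best set.

### B. Notations and Complexity Measurements

For the analysis, order the channels so that $\mu_1\ge\dots\ge\mu_M>\mu_{M+1}\ge\dots\ge\mu_K$. Put $\mathcal M=\{1,\dots,M\}$ and $\Delta=\mu_M-\mu_{M+1}$. Following [4], define

$$\Delta_j=\begin{cases}\mu_j-\mu_{M+1},&j\le M,\\ \mu_M-\mu_j,&j>M,\end{cases}\qquad H_2=\max_k\frac{k}{\Delta_{(k)}^2},$$

where $\Delta_{(k)}$ is the $k$th smallest gap. The gaps $|\mu_M-\mu_j|$ of [1] are never larger than these and vanish at $j=M$, so we read (1) with the present definition. Note that $H_2\ge K$ and $H_2\ge2/\Delta^2$. Moreover,

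$$\text{any $k$ channels include one with gap at least } r_k:=\sqrt{k/H_2}. \tag{3}$$

For $a\le M<a'$, let

$$I_{aa'}=-\ln\inf_{\lambda\ge0}\mathbb E\,e^{-\lambda(X_a-X_{a'})},\qquad I=\min_{a\le M<a'}I_{aa'}.$$

By Chernoff's bound, the sum of $N$ samples of $a$ fails to exceed the sum of $N$ samples of $a'$ with probability at most $e^{-NI_{aa'}}$. Hoeffding's lemma gives $I_{aa'}\ge(\mu_a-\mu_{a'})^2$, so $I\ge\Delta^2$. For Bernoulli rewards, direct minimization gives

$$I=-2\ln\Big(\sqrt{\mu_M\mu_{M+1}}+\sqrt{(1-\mu_M)(1-\mu_{M+1})}\Big). \tag{4}$$

Throughout, $B\ge100$ is an integer accuracy parameter, $\eta=1/B$ and $s=B^2$. Ties are broken by any fixed rule.

## IV. SINGLE SNIFFER MONITORING

We begin with a routine, Robust Multiple Elimination (RME), that a sniffer uses to produce a shortlist. It must classify the other channels correctly and keep every hard channel on the shortlist.

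The difficulty is that the boundary between good and bad channels is uncertain. RME locates it using a window of ranks. If the estimates in that window are far apart, RME takes extra samples and clears nearly all of one side. This expensive step occurs at most once.

---
**Algorithm 1** Robust Multiple Elimination (RME)

**Input:** a real $U>0$ and an integer $k_0\ge B^3$.

Start with all channels in the active set $A$, and $Y=\varnothing$. Accepted channels move from $A$ to $Y$, and rejected channels leave $A$.

**While** $|A|>k_0$, do one round:

1. Set $k=|A|$, $m=M-|Y|$, $d=\lfloor\eta k\rfloor$ and $N_k=\lceil U/k\rceil$. Bring every active channel up to at least $N_k$ samples. Rank the channels by the averages $y_1\ge\dots\ge y_k$ of their first $N_k$ samples.
2. *One-sided round.* If $m\le2d$, reject the last $d$ channels. Otherwise, if $k-m\le2d$, accept the first $d$.
3. If neither condition holds, set $D=\max\{y_{d+1}-y_m,\ y_m-y_{k-d}\}$ and $W=y_{m-s}-y_{m+s+1}$.
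   - *Narrow round* ($W\le12\eta D$). If $D=y_{d+1}-y_m$, accept the first $d$ channels. Otherwise reject the last $d$.
   - *Wide round* ($W>12\eta D$). Bring every active channel up to $sN_k$ samples, and rank by the new averages $z_1\ge\dots\ge z_k$. If $z_{m-2s}-z_m\ge z_m-z_{m+2s+1}$, accept the first $m-2s$ channels. Otherwise reject the last $k-m-2s$.

**Return** $Y$ and the shortlist $S=A$.

---

Every round has $d\ge s$, removes at least one channel, and preserves $1\le M-|Y|<|A|$. A *request* $(A,g)$ is a step that asks for $g$ new samples of each channel in $A$. Put $\ell=\max\{0,\ln(K/k_0)\}$.

**Lemma 1.** *RME makes at most $Q:=3+2B\ell$ requests, and they satisfy*

$$\sum g|A|\le U(\ell+1+s)+(s+1)K,\qquad \sum g\le s(U/k_0+1).$$

*Proof:* A wide round leaves $m=2s$ or $k-m=2s$. Every later round is one-sided and preserves that equality, so there is at most one wide round. It makes two requests. Each other round makes one request and multiplies $k$ by at most $1-\eta/2$. There are at most $1+2B\ell$ such rounds.

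Let $k_1>\dots>k_h$ be the active sizes in the rounds. Without the extra samples of the wide round, the total number of samples is at most

$$\sum_{\tau<h}(k_\tau-k_{\tau+1})N_{k_\tau}+k_hN_{k_h}\le K+U+U\sum_{\tau<h}\ln\frac{k_\tau}{k_{\tau+1}}\le K+U(1+\ell).$$

The wide round adds at most $s(U+K)$ samples. Finally, $\sum g$ is the largest sample count of any channel, which is at most $s(U/k_0+1)$. ∎

For the analysis, regard the samples of each channel as an infinite sequence drawn in advance.

**Lemma 2.** *Let $p=(2K)^{s+2}\exp(-2(1-64\eta)U/H_2)$. With probability at least $1-p$, the following hold for every $k\le K$.*

- *(E1) For every channel, the average of the first $N_k$ samples is within $(1-32\eta)r_k$ of the mean.*
- *(E2) For all but at most $s$ channels, that average is within $\eta r_k$ of the mean.*
- *(E3) For every channel, the average of the first $sN_k$ samples is within $\eta r_k$ of the mean.*

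*Proof:* We have $N_kr_k^2\ge U/H_2$ and $s\eta^2=1$. By Hoeffding's inequality and independence across channels, the three failure probabilities for a given $k$ are at most

$$2Ke^{-2(1-64\eta)U/H_2},\qquad \binom Ks\big(2e^{-2\eta^2U/H_2}\big)^s,\qquad 2Ke^{-2U/H_2}.$$

Summing over $k$ proves the lemma. ∎

Let $\rho=\eta\sqrt{k_0/H_2}$, and call channel $j$ *hard* if $\Delta_j\le\rho$. A run of RME is *good* if $Y\subseteq\mathcal M\subseteq Y\cup S$ and $S$ contains every hard channel.

**Theorem 1.** *A run of RME is good with probability at least $1-p$.*

*Proof:* Assume (E1)–(E3). Consider a round before which all decisions were correct and no hard channel was removed. Write $r=r_k$, and let $x_1\ge\dots\ge x_k$ be the true means of the active channels. We claim that

$$\mu_j\ge x_{m+1}+\eta r\ \text{ if $j$ is accepted},\qquad \mu_j\le x_m-\eta r\ \text{ if $j$ is rejected}. \tag{5}$$

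This implies that the decisions of the round are correct. If any hard channel exists, then channels $M$ and $M+1$ are hard and hence active. In that case (5) also shows that every removed channel has gap at least $\eta r>\rho$. The theorem therefore follows from (5) by induction.

We have $x_m\ge\mu_M$ and $x_{m+1}\le\mu_{M+1}$. Applying (3) to the active channels of true ranks $2d+1,\dots,k-2d$ gives

$$\max\{x_{2d+1}-x_{m+1},\ x_m-x_{k-2d}\}\ge r_{k-4d}\ge(1-4\eta)r. \tag{6}$$

By (E2), any $q+s$ channels include $q$ whose estimates are accurate to within $\eta r$. Apply this to the first $q+s$ channels in the true order and in the empirical order:

$$x_{q+s}\le y_q+\eta r,\qquad y_{q+s}\le x_q+\eta r\qquad(1\le q\le k-s). \tag{7}$$

Since $d\ge s$, it follows that

$$x_{2d+1}\le y_{d+1}+\eta r,\qquad y_{k-d}\le x_{k-2d}+\eta r. \tag{8}$$

*One-sided rounds.* If $m\le2d$, the first term in (6) is nonpositive. Then (6) and (8) give $y_{k-d}\le x_m-(1-5\eta)r$, and (E1) gives (5). If $k-m\le2d$, the second term is nonpositive. Then $y_{d+1}\ge x_{m+1}+(1-5\eta)r$, and (E1) again gives (5).

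In the other rounds, (7) gives

$$y_m-W-\eta r\le x_{m+1}\le x_m\le y_m+W+\eta r. \tag{9}$$

Combining (6), (8) and (9), we obtain $D+W\ge(1-6\eta)r$.

*Narrow rounds.* Here $D-W\ge(1-24\eta)(D+W)\ge(1-30\eta)r$. An accepted channel $j$ has average at least $y_m+D$. By (E1) and (9),

$$\mu_j-x_{m+1}\ge D-W-(1-32\eta)r-\eta r\ge\eta r.$$

A rejected channel has average at most $y_m-D$, and the same calculation bounds $x_m-\mu_j$.

*Wide rounds.* Here

$$W\ge\frac{12\eta(1-6\eta)}{1+12\eta}\,r\ge10\eta r.$$

By (E3), $|z_q-x_q|\le\eta r$ for all $q$. Together with (7), this gives $z_{m-2s}-z_{m+2s+1}\ge W-4\eta r\ge6\eta r$. Hence the larger of the two differences compared by the algorithm is at least $3\eta r$. An accepted channel thus has $\mu_j\ge z_m+2\eta r\ge x_m+\eta r$. A rejected channel has $\mu_j\le z_m-2\eta r\le x_m-\eta r$. This proves (5). ∎

## V. DISTRIBUTED MONITORING

On average, a sniffer can use a given channel in only one slot out of $n$. If it first built a shortlist and then sampled it, its turns on the hard channels would be wasted during the first stage. We therefore overlap the two stages. The sniffer repeats RME in short blocks, and in each block it also samples the previous shortlist at nearly the full permitted rate. The hard channels lose a block of samples only when the preceding run of RME fails.

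Given a budget $V$, set

$$\bar n=\max\{n,B^5\},\quad \bar K=\max\{K,\bar n\},\quad k_0=\lfloor\bar n/B^2\rfloor,\quad L=\lceil16B^2\bar K\ln\bar K\rceil,$$

$$\Lambda=\ln\frac Kn+4B^5,\qquad G=\Big\lfloor\frac{V/(B+2)-3(Q+1)L}{(1+5\eta)\bar n}\Big\rfloor,\qquad U=\frac{\bar nG-BL}{\Lambda}.$$

To *watch* a set in a block means to take $G$ samples of each member, kept separate from the samples used by RME. Consider two channels watched in block $\beta\in\{B+1,B+2\}$. Sum the watch samples of each over block $\beta$ and over those of blocks $2,\dots,B$ in which both were watched. A channel with the strictly larger sum *beats* the other in block $\beta$.

---
**Algorithm 2** Eliminate and Watch (EW)

If $U\le0$, return any $M$ channels. Otherwise set $S_0=\varnothing$.

1. In block $b=1,\dots,B$, watch $S_{b-1}$ while running RME on fresh samples. Let $(Y_b,S_b)$ be its output.
2. In block $B+1$, watch $S_1\cup\dots\cup S_B$. Form a candidate $F_b$ by adding to $Y_b$ the $M-|Y_b|$ channels of $S_b$ that beat the most members of $S_b$.
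3. For each pair of distinct candidates $F,F'$, choose one witness in $F\setminus F'$ for $F$ and one in $F'\setminus F$ for $F'$. Watch all witnesses in block $B+2$.
4. **Return** a candidate whose witness beats the opposing witness in each of its pairs, or any candidate if there is none.

---

We pass the samples to a scheduler in *jobs*. A job asks for $g_j$ samples of each channel $j$. It *has weight $t$* if there are sets $A$ and $P$, with $|P|\le\eta\bar n$, such that

$$g_j\le\frac{t\,\mathbf 1\{j\in A\}}{|A|+B\bar n}+\frac{t\,\mathbf 1\{j\in P\}}{\bar n}\qquad\text{for all }j. \tag{10}$$

The relevant complexity is

$$H^\star=\max\Big\{\frac nI,\ \frac{H_2}{2}\Big(\ln\frac Kn+4B^5\Big)\Big\}.$$

**Lemma 3.** *Suppose every job of weight $t$ can be served at cost at most $(1+5\eta)t+L$. Then EW costs at most $V$, and it errs with probability at most*

$$K^{c_B}\exp\big(-(1-71/B)V/H^\star\big),$$

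*where $c_B$ depends only on $B$.*

*Proof:* Assume first that $U>0$.

*Cost.* Every watched set has size at most $\max\{Bk_0,B^2\}\le\eta\bar n$. To a request $(A,g)$ of RME, assign $t=g(|A|+B\bar n)$ and attach $\lfloor t/\bar n\rfloor$ samples of each watched channel. This is a job of weight $t$.

Since $k_0\ge\bar n/(2B^2)$, we have $\ell\le\ln(K/n)+\ln(2B^2)$. By Lemma 1, the weights in one block sum to at most

$$U(\ell+1+B^2+2B^5)+2B^3\bar K\le U\Lambda+BL=\bar nG.$$

So at most $G$ watch samples per channel have been attached. One further job, with $A=\varnothing$, supplies the rest. The total weight is then at most $\bar n(G+Q)$, over at most $Q+1$ jobs. The last two blocks need only this further job. Since $\bar n\le L$, each block costs at most $(1+5\eta)\bar nG+3(Q+1)L\le V/(B+2)$.

*Correctness.* Suppose some run $b$ is good, and every comparison between a channel in $\mathcal M$ and one outside it is won by the former. Within $S_b$, every member of $\mathcal M$ then has more wins than every nonmember, so $F_b=\mathcal M$. Against any other candidate, the witness of $\mathcal M$ lies in $\mathcal M$ and the opposing witness does not. Hence EW returns $\mathcal M$.

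*Error probability.* Put $w=U\Lambda/H^\star$. Since $B^5/I\le B^5H_2/2$, we have $\bar n/I\le H^\star$. Also $H^\star\ge2B^5H_2$ and $\bar nG\ge U\Lambda$. Therefore

$$GI\ge w,\qquad \frac{2U}{H_2}\ge w,\qquad G\rho^2\ge\frac{\bar nG}{2B^4H_2}\ge Bw. \tag{11}$$

In particular, both $p$ and $e^{-w}$ are at most $\bar p:=(2K)^{s+2}e^{-(1-64\eta)w}$.

The purpose of each sample is fixed before it is drawn. We may thus use independent sequences for each channel, block and purpose. The runs of RME are then independent of one another and of the watch sequences. By Theorem 1, no run is good with probability at most $\bar p^B$.

Fix $a\le M<a'$ and $\beta\in\{B+1,B+2\}$. Define their comparison in block $\beta$ from these sequences, whether or not EW performs it. Conditionally on the runs of RME, it uses $G(1+J)$ samples of each channel, where $J$ counts the $b\le B-1$ with $a,a'\in S_b$. It therefore fails with probability at most $\mathbb E\,e^{-G(1+J)I_{aa'}}$.

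If $\mu_a-\mu_{a'}>\rho$, this is at most $e^{-G\rho^2}\le e^{-Bw}$ by (11). Otherwise both channels are hard, and $J$ is at least the number of good runs among the first $B-1$. By (11) and independence,

$$\mathbb E\,e^{-G(1+J)I_{aa'}}\le\mathbb E\,e^{-w(1+J)}\le e^{-w}(p+e^{-w})^{B-1}\le(2\bar p)^B.$$

There are $2M(K-M)\le K^2-1$ such comparisons, so the error probability is at most

$$K^2\,2^B(2K)^{B(s+2)}e^{-(1-64\eta)Bw}. \tag{12}$$

Whatever the sign of $U$, the definitions give

$$BU\Lambda\ge(1-7\eta)V-V_0,\qquad V_0=3B(Q+1)L+2B^2L.$$

With constants depending only on $B$, we have $L=O(K\ln K)$ and $Q+1=O(\Lambda)$. Since $H^\star\ge K\Lambda/2$, it follows that $V_0/H^\star=O(\ln K)$. Substituting in (12) proves the bound for $U>0$. If $U\le0$, then $(1-7\eta)V\le V_0$, and the claimed bound is at least $1$ for large enough $c_B$. ∎

### A. Partly Distributed Algorithm with Limited Communications

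Here the sniffers run one common copy of EW with $V=nT$ and exchange their samples after each job.

**Theorem 2.** *This algorithm can be scheduled without collisions in $T$ slots. It uses $O_B(1+\ln(K/n))$ rounds of exchange, and every sniffer satisfies*

$$e_i\le K^{c_B}\exp\big(-(1-71/B)\,nT/H^\star\big).$$

*Proof:* A job of weight $t$ has $\sum_jg_j\le(1+\eta)t$ and $g_j\le(1+\eta)t/n$. Let $\tau=\lceil(1+\eta)t/n\rceil$. Following McNaughton's wrap-around rule [14], list the requested samples channel by channel and give each sniffer $\tau$ consecutive entries. No channel occupies more than $\tau$ entries, so no channel is assigned twice to one slot. The job uses $n\tau\le(1+\eta)t+L$ sniffer-slots. There are at most $(B+2)(Q+1)$ jobs, and Lemma 3 applies. ∎

### B. Fully Distributed Algorithms without Communications

Without communication, the sniffers have different active sets and cannot negotiate. We give them a fixed *ownership table*, repeated periodically, which names one owner for each channel in each slot. A sniffer samples only channels that it currently owns, so collisions are impossible. It typically owns many channels at once, which leaves it room to adapt. A standard random expansion argument shows that one table suits all possible demands.

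**Lemma 4.** *Let $q\ge1$ be an integer, $0<\delta<1$, $K'=\max\{K,q\}$ and $L'=\lceil16\delta^{-2}K'\ln K'\rceil$. There is a table with $q$ owners and period $L'$ with the following property. If integer demands $g_j\ge0$ satisfy*

$$\sum_{j\in Z}g_j\le\frac{t'|Z|}{|Z|+q-1}\quad\text{for every nonempty set $Z$ of channels}, \tag{13}$$

*then any owner can serve them in a whole number of periods lasting at most $t'/(1-\delta)+L'$ slots.*

*Proof:* Choose all entries independently and uniformly. Fix an owner and a set $Z$ of size $k$. By Bernoulli's inequality, the owner holds a member of $Z$ in a given slot with probability

$$1-(1-1/q)^k\ge\frac{k}{k+q-1}\ge\frac k{2K'}.$$

By Chernoff's bound, the probability that this happens in fewer than $(1-\delta)L'k/(k+q-1)$ slots of a period is at most $\exp(-\delta^2L'k/(4K'))\le K'^{-4k}$. The sum over owners and sets is at most $\sum_{k\ge1}K'^{-2k}<1$. Fix a table for which none of these events occurs.

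Take $\lceil t'/((1-\delta)L')\rceil$ periods. Join each requested sample to the slots in which the owner holds its channel. By (13), every collection of requested samples has at least as many neighboring slots as members. Hall's marriage theorem assigns the samples to distinct slots. ∎

Each sniffer now runs its own copy of EW with $V=T$, using the table for $q=\bar n$ and $\delta=\eta$. Owners $n+1,\dots,\bar n$ are unused. This gives our main result.

**Theorem 3.** *For all $n\le K$, $M<K$, $T\ge1$ and $B\ge100$, this deterministic algorithm uses no communication, never collides, and finishes within $T$ slots. Every sniffer satisfies*

$$e_i\le K^{c_B}\exp\Big(-\Big(1-\frac{71}B\Big)T\min\Big\{\frac In,\ \frac{2}{H_2(\ln(K/n)+4B^5)}\Big\}\Big).$$

*Proof:* Consider a job of weight $t$ and a nonempty set $Z$, and put $u=|Z|/\bar n$. By (10),

$$\sum_{j\in Z}g_j\le t\Big(\frac{\eta u}{1+\eta u}+\min\{u,\eta\}\Big).$$

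Multiplying the bracket by $(1+u)/u$ gives at most

$$2\eta+\min\{1,\eta u\}+\min\{1,\eta/u\}\le1+3\eta.$$

So (13) holds with $t'=(1+3\eta)t$. Since $(1+3\eta)/(1-\eta)\le1+5\eta$, Lemma 4 serves the job within $(1+5\eta)t+L$ slots. Lemma 3 completes the proof. ∎

For smaller constants, each sniffer can instead run SAR [4] on the table with $q=n$. With $k$ channels active and $m$ still to accept, SAR brings each active channel up to $N_k=\lceil U/k\rceil$ samples. It accepts the first channel if $y_1-y_{m+1}\ge y_m-y_k$, and otherwise rejects the last. It stops when the remaining decisions are forced.

**Theorem 4.** *Let $0<\delta\le1/2$, $L'=\lceil16\delta^{-2}K\ln K\rceil$ and $T>KL'$. Set $U=2(1-\delta)(T-KL')/(2\overline{\log}K+n-1)$. Then SAR on the table finishes within $T$ slots without communication or collisions, and*

$$e_i\le K^5\exp\Big(-\frac{(1-\delta)(T-KL')}{H_2\,(2\overline{\log}K+n-1)}\Big).$$

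*Proof:* A request $(A,g)$ satisfies (13) with $t'=g(|A|+n-1)$. There are at most $K-1$ requests, and their values of $t'$ sum to at most

$$\sum_{k=2}^KN_k+nN_2\le\frac U2(2\overline{\log}K+n-1)+2K.$$

Since $2K/(1-\delta)\le L'$, Lemma 4 serves them within $T$ slots.

Suppose the first mistake rejects $a\in\mathcal M$ with $k$ channels active. Then $a$ is ranked last and $y_m+y_{m+1}\ge y_1+y_k$. By (3), some active channel $j$ has gap at least $r_k$. Write $\hat\mu$ for the current averages. One of the following holds.

- If $j\notin\mathcal M$, then $\hat\mu_j\ge\hat\mu_a$.
- If $j=a$, then $\hat\mu_b\ge\hat\mu_j$ for any active $b\notin\mathcal M$.
- If $j\in\mathcal M\setminus\{a\}$ and $k=m+1$, then $y_m\ge y_1$. The active channel $b\notin\mathcal M$ is among the first $m$, so $\hat\mu_b\ge\hat\mu_j$.
- If $j\in\mathcal M\setminus\{a\}$ and $k\ge m+2$, the first $m+1$ positions contain distinct $b,b'\notin\mathcal M$. Thus $\hat\mu_b+\hat\mu_{b'}\ge y_m+y_{m+1}\ge\hat\mu_j+\hat\mu_a$.

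In each case, a signed sum of two or four independent averages is nonpositive although its mean is at least $r_k$. By symmetry, a wrong acceptance implies an event of the same family. There are at most $K^4$ such events for each $k$. By Hoeffding's inequality, each has probability at most $e^{-N_kr_k^2/2}\le e^{-U/(2H_2)}$. ∎

For every $K$ and small enough $\delta$, this exponent exceeds the single-player guarantee of [4] whenever $n\le6\overline{\log}K$.

## VI. LOWER BOUNDS

Let $\kappa=1$ in the fully distributed model and $\kappa=n$ in the partly distributed model. The exponent of an algorithm on an instance $\nu$ is

$$E(\nu)=\liminf_{T\to\infty}-\frac1T\ln\max_ie_i(\nu).$$

Bernoulli instances below have means in $(0,1)$ and $\Delta>0$. An algorithm is *consistent* if $\max_ie_i\to0$ on all of them.

**Theorem 5.** *Every consistent collision-free algorithm satisfies the following.*

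*(a) On every Bernoulli instance, $E(\nu)\le\kappa I/n$.*

*(b) If $K/n>e^5$, there is a Bernoulli instance on which*

$$E(\nu)\le\frac{2\kappa}{\max\{H_2,\,n/I\}\,(\ln(K/n)-5)}.$$

*Proof:* Let $T_{ij}$ count the samples of channel $j$ available to sniffer $i$. In the partly distributed model, we count everyone's samples. In both models,

$$\sum_jT_{ij}\le\kappa T,\qquad\sum_iT_{ij}\le\kappa T, \tag{14}$$

where the second inequality uses the absence of collisions.

Write $\mathrm{kl}$ for the Bernoulli relative entropy. The change-of-measure inequality [15, Lemma 1] states that, for any event $\mathcal E$ determined by the view of sniffer $i$,

$$\sum_j\mathbb E_{\nu'}[T_{ij}]\,\mathrm{kl}(\mu'_j,\mu_j)\ge\mathrm{kl}\big(\mathbb P_{\nu'}(\mathcal E),\mathbb P_\nu(\mathcal E)\big).$$

Suppose $\nu$ and $\nu'$ have different best sets, and let $\mathcal E$ be the event that sniffer $i$ outputs the best set of $\nu'$. Since $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$,

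$$\sum_j\mathbb E_{\nu'}[T_{ij}]\,\mathrm{kl}(\mu'_j,\mu_j)\ge(1-e_i(\nu'))\ln\frac1{e_i(\nu)}-\ln2. \tag{15}$$

*(a)* The function $\mathrm{kl}(\theta,\mu_M)+\mathrm{kl}(\theta,\mu_{M+1})$ is minimized when the log-odds of $\theta$ is the average of the log-odds of the two means. Its minimum is the value $I$ in (4). Obtain $\nu'$ by changing these two means to $\theta-\xi$ and $\theta+\xi$, respectively, for a small $\xi>0$. This changes the best set.

By (14), for each $T$ some sniffer has left side in (15) at most

$$\frac{\kappa T}n\big(\mathrm{kl}(\theta-\xi,\mu_M)+\mathrm{kl}(\theta+\xi,\mu_{M+1})\big).$$

Divide by $T$, use consistency on $\nu'$, and let $\xi\to0$.

*(b)* Replacing rewards $X$ by $1-X$ and outputs by their complements if necessary, assume $K-M\ge K/2$. For a small $\xi>0$, define $\nu'$ by

$$\mu'_a=\tfrac12+\xi(\sqrt{2n}+\sqrt K)\ \ (a<M),\qquad\mu'_M=\tfrac12,\qquad\mu'_{M+j}=\tfrac12-\xi\sqrt j\ \ (j\ge1).$$

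Obtain $\nu^j$ by raising channel $M+j$ to $\frac12+\xi\sqrt{2n}$, which changes the best set. In $\nu^j$ we have $\Delta^2=2n\xi^2$, and $\Delta_{(k)}^2\ge(2n+k-2)\xi^2$ for $k\ge2$. Hence $\max\{H_2,n/I\}\le\xi^{-2}$.

The function $(v+\sqrt x)^{-2}$ has antiderivative $2\ln(v+\sqrt x)+2v/(v+\sqrt x)$. Therefore

$$\Sigma:=\sum_{j=1}^{K-M}\frac1{(\sqrt{2n}+\sqrt j)^2}\ge\int_1^{K/2}\frac{dx}{(\sqrt{2n}+\sqrt x)^2}\ge\ln\frac K{16n}-2>\ln\frac Kn-5.$$

By (14), for each $T$ some $j$ satisfies $\mathbb E_{\nu'}[T_{1,M+j}](\sqrt{2n}+\sqrt j)^2\le\kappa T/\Sigma$. Fix a $j$ that does so for infinitely many $T$. As $\xi\to0$, the relative entropy of the changed channel is $(2+o(1))\xi^2(\sqrt{2n}+\sqrt j)^2$, uniformly in $j$. Thus (15) gives $E(\nu^j)\le(2+o(1))\kappa\xi^2/\Sigma$, which proves (b) for small enough $\xi$. ∎

Part (a) shows that EW is within a factor $1-71/B$ of optimal on each Bernoulli instance with $H^\star=n/I$. Part (b) shows that the other term of $H^\star$ is sharp in the worst case as $K/n\to\infty$.

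**Corollary 1.** *Let $R=\sup\inf_\nu H_2(\nu)E(\nu)$, where the supremum is over collision-free algorithms and the infimum is over all instances of Section III. Put $\Gamma=\max\{n,\ln K\}$. As $K\to\infty$, uniformly in $n\le K$ and $M<K$,*

$$R=\frac{2\kappa}{\Gamma}\big(1+O(\Gamma^{-1/6})\big).$$

*Proof:* Since $n/I\le nH_2/2$, we have $H^\star\le H_2(\Gamma+4B^5)/2$. Theorems 2 and 3 with $B=\max\{100,\lceil\Gamma^{1/6}\rceil\}$ give the lower bound on $R$.

An inconsistent algorithm has exponent zero on some instance, so consider a consistent one. Give channels $M$ and $M+1$ Bernoulli means $\frac12\pm\xi$. Give the other channels mean $3/4$ or $1/4$ according to their side. As $\xi\to0$, we have $H_2I\to2$ by (4), so Theorem 5(a) gives $R\le2\kappa/n$. If $n\le\ln K$, Theorem 5(b) gives $R\le2\kappa/(\Gamma-\ln\Gamma-5)$ for large $K$. ∎

We can now compare with [1]. Let $K-M=K^{\alpha+o(1)}$ and $n\le\ln K$. The ratio of the optimal fully distributed exponent to the exponent in (1) tends to $\alpha/\ln2$. For $\alpha>\ln2$, our guarantee is therefore stronger. For $\alpha<\ln2$ and large $K$, no algorithm satisfies (1) on all instances with the gaps used here.

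FDSME-VC has $T_{ij}\le T/K$. The proofs of Theorem 5(a) and Corollary 1 then bound its normalized exponent by $2/K$. EW improves on this by a factor of at least $(1-o(1))K/\max\{n,\ln K\}$.

## VII. CONCLUSION

We determined the minimax error exponent of collision-free channel selection to first order, for every number of sniffers and every size of the selected set. Table I summarizes the results. Contention begins to affect the leading term at $n=\ln K$. The exact exponent for fixed $K$ remains open, as does a version of Theorem 3 with moderate constants.

**TABLE I.** Guaranteed error exponents, multiplied by $H_2$

| Algorithm | Sniffers | Communications? | Normalized exponent |
|---|---|---|---|
| SAR [4] | 1 | – | $1/(8\overline{\log}K)$ |
| SME, as stated in [1] | 1 | – | $1/\log_4(3(K-M)+1)$ |
| FDSME-VC [1] | $n$ | No | at most $2/K$ |
| SAR on the table (Theorem 4) | $n$ | No | $(1-\delta)/(2\overline{\log}K+n-1)$ |
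| EW (Theorem 3) | $n$ | No | $(2-o(1))/\max\{n,\ln K\}$, optimal |
| EW (Theorem 2) | $n$ | Yes | $(2-o(1))\,n/\max\{n,\ln K\}$, optimal |

## REFERENCES

[1] Y. Xue, P. Zhou, T. Jiang, S. Mao, and X. Huang, "Distributed learning for multi-channel selection in wireless network monitoring," in *Proc. IEEE SECON*, 2016.

[2] J.-Y. Audibert, S. Bubeck, and R. Munos, "Best arm identification in multi-armed bandits," in *Proc. COLT*, 2010.

[3] Z. Karnin, T. Koren, and O. Somekh, "Almost optimal exploration in multi-armed bandits," in *Proc. ICML*, 2013.

[4] S. Bubeck, T. Wang, and N. Viswanathan, "Multiple identifications in multi-armed bandits," in *Proc. ICML*, 2013.

[5] A. Carpentier and A. Locatelli, "Tight (lower) bounds for the fixed budget best arm identification bandit problem," in *Proc. COLT*, 2016.

[6] P.-A. Wang, R.-C. Tzeng, and A. Proutiere, "Best arm identification with fixed budget: A large deviation perspective," in *Proc. NeurIPS*, 2023.

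[7] J. Komiyama, T. Tsuchiya, and J. Honda, "Minimax optimal algorithms for fixed-budget best arm identification," in *Proc. NeurIPS*, 2022.

[8] M. Khair and J. Komiyama, "Rethinking Successive Rejects algorithms," arXiv:2610.22051, 2026.

[9] E. Hillel, Z. Karnin, T. Koren, R. Lempel, and O. Somekh, "Distributed exploration in multi-armed bandits," in *Proc. NIPS*, 2013.

[10] N. Karpov, Q. Zhang, and Y. Zhou, "Collaborative top distribution identifications with limited interaction," in *Proc. IEEE FOCS*, 2020.

[11] K.-S. Jun, K. Jamieson, R. Nowak, and X. Zhu, "Top arm identification in multi-armed bandits with batch arm pulls," in *Proc. AISTATS*, 2016.

[12] S. Bubeck, T. Budzinski, and M. Sellke, "Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions," in *Proc. COLT*, 2021.

[13] A. Liu and M. Sellke, "The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication," in *Proc. COLT*, 2022.

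[14] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Science*, vol. 6, no. 1, pp. 1–12, 1959.

[15] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *Journal of Machine Learning Research*, vol. 17, no. 1, pp. 1–42, 2016.
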